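# Exact SDP relaxations of regular robust polynomial problems: for almost every linear perturbation of the objective, a KKT multiplier is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchy of semidefinite programming (SDP) relaxations is studied for nonconvex robust polynomial problems whose uncertainty sets are described by convex quadratic or linear matrix inequalities. For feasible problems satisfying the regularity (coercivity) condition of Chieu, Jeyakumar and Li, it converges without a Slater condition on the uncertainty sets. The main result concerns finite convergence when a linear term $a^Tx$ is added to the objective. For every $a$ outside an algebraic hypersurface such that the problem is feasible and regular, the solution is unique, and some relaxation attains the optimal value if and only if this solution is a KKT point. The dual relaxation then returns the solution. If the constant terms of the constraints are also perturbed generically, the KKT condition holds automatically.

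*Keywords:* Robust optimization; Global polynomial optimization; Semidefinite programming relaxations; Finite convergence; Genericity

## 1. Introduction

Our subject is the robust polynomial problem

$$(RP)\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i^0(x)+\sum_{j=1}^s u^jg_i^j(x)\le 0\quad \forall u\in\mathcal U_i,\ i=1,\dots,m,$$

where $f$ and the $g_i^j$ are real polynomials. The uncertainty sets are nonempty and have the form

$$\mathcal U_i=\{u\in\mathbb R^s:\tfrac12u^TB_i^lu+(b_i^l)^Tu+\beta_i^l\le0,\ l=1,\dots,q\},\qquad B_i^l\succeq0. \tag{1}$$

Following Chieu, Jeyakumar and Li [3], we call $(RP)$ **regular** if

$$p=\mu_0f+\sum_{i=1}^m\mu_i\Big(g_i^0+\sum_{j=1}^s\hat u_i^jg_i^j\Big)$$

is coercive for some $\mu_0,\dots,\mu_m\ge0$ and $\hat u_i\in\mathcal U_i$. The main theorem of [3] gives SDP relaxations whose values converge to $\min(RP)$, provided that $(RP)$ is feasible and regular and each $\mathcal U_i$ satisfies the Slater condition. The convergence is asymptotic, and exactness is obtained there only for special convex quadratic programs.

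More is known without uncertainty. Using the boundary Hessian condition of Marshall [13], Nie [15] proved that Lasserre's hierarchy converges finitely under the Archimedean condition, linear independence of the active gradients, strict complementarity and second-order sufficiency. These optimality conditions hold when all coefficients are generic. If linear independence holds throughout the feasible set, a generic linear term in the objective suffices, as follows from work of Lee and Phạm [11]. Huang and Nie [7] treated polynomial matrix inequalities under nondegeneracy, strict complementarity and second-order sufficiency. Huang [6] recently bounded the exact order under Nie's conditions. Exactness can also be enforced by adding optimality conditions to the problem [8,12]. For the unmodified hierarchy some restriction is unavoidable, since its worst-case error at order $k$ is $\Theta((\log k)^4/k^2)$, as announced with formal proofs in [20].

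Linear independence and nondegeneracy are restrictive for $(RP)$. A continuum of scenarios may be active at the solution, the multiplier need not be unique, and both features can persist for an open set of objectives (Example 3.1).

The aim of this paper is to decide finite convergence without such conditions. Let $(RP_a)$ be the problem with objective $f_a(x)=f(x)+a^Tx$ and unchanged constraints. For problems that are feasible and regular, we prove the following.

- The hierarchy of Section 2 converges without the Slater condition (Theorem 2.1).
- For $a$ outside a hypersurface, some relaxation of $(RP_a)$ attains the optimal value **if and only if** the solution is a KKT point. The solution is then recovered from the dual relaxation (Theorem 3.2, the main result).
- If the constant terms of the constraints are also generic, some relaxation is exact with no constraint qualification. For bounded uncertainty sets, only the $m$ right-hand sides need to be perturbed (Theorem 3.3).

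Regular problems without uncertainty, or with polynomial matrix inequalities, are special cases. To our knowledge, the equivalence is new for them as well. We give no bound on the order at which exactness occurs.

Section 2 defines the hierarchy and proves its convergence. Section 3 treats finite convergence and gives examples. Section 4 concludes.

## 2. Convergent relaxations without the Slater condition

We first fix notation. A symmetric matrix polynomial is an *SOS matrix* if it equals $R(x)^TR(x)$ for some matrix polynomial $R$. We write $\Sigma^2[x]$ for the sums of squares of polynomials. "Smooth" means $C^\infty$.

We use the following matrix version of Putinar's theorem.

**Lemma 2.1** (Scherer and Hol [17, Theorem 2]). *Let $h_1,\dots,h_N$ be polynomials with $h_1=r^2-\|x\|^2$. If a symmetric matrix polynomial $H$ is positive definite on $\{x:h_j(x)\ge0,\ j=1,\dots,N\}$, then $H=S_0+\sum_jh_jS_j$ for some SOS matrices $S_j$.*

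Factor $B_i^l=(L_i^l)^TL_i^l$ with $L_i^l$ square. For $w=(w_0,\hat w)\in\mathbb R\times\mathbb R^s$, let $A_i(w)$ be the block diagonal matrix with blocks $w_0$ and

$$\begin{pmatrix}2w_0I_s&L_i^l\hat w\\ (L_i^l\hat w)^T&-(b_i^l)^T\hat w-\beta_i^lw_0\end{pmatrix},\qquad l=1,\dots,q.$$

By the Schur complement, $\mathcal U_i=\{u:A_i(1,u)\succeq0\}$. Put $K_i=\{w:A_i(w)\succeq0\}$.

If $w\in K_i$, $u\in\mathcal U_i$ and $\varepsilon>0$, then $w+\varepsilon(1,u)$ lies in $K_i$ and has a positive first coordinate. Hence $K_i$ is the closure of the cone generated by $\{1\}\times\mathcal U_i$. When $\mathcal U_i$ is bounded, the closure is not needed.

Set $K=K_1\times\dots\times K_m$, $A=\operatorname{diag}(A_1,\dots,A_m)$ and $G=(g_i^j)_{1\le i\le m,\,0\le j\le s}$. The robust feasible set is then

$$X=\{x:\langle w,G(x)\rangle\le0\ \text{ for all }w\in K\}.$$

**Assumption 2.1.** The problem $(RP)$ is feasible and regular, and $c$ is a number with $c>f(x_0)$ for some $x_0\in X$.

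Let $\mathcal W$ be the set of polynomial vectors $w(x)$ for which $A(w(x))$ is an SOS matrix. Every $w\in\mathcal W$ takes its values in $K$. Define

$$Q=\{\sigma_0+\sigma_1(c-f)-\langle w,G\rangle:\ \sigma_0,\sigma_1\in\Sigma^2[x],\ w\in\mathcal W\}.$$

The set $Q$ is closed under addition and under multiplication by sums of squares. Its elements are nonnegative on $X_c=\{x\in X:f(x)\le c\}$.

Let $d=\max\{1,\deg f,\deg g_i^j\}$. For $k\ge d$, let $Q_k$ be the part of $Q$ obtained with $\deg\sigma_0\le2k$ and $\deg\sigma_1,\deg w\le2k-d$. The relaxation of order $k$ and its conic dual are

$$(D_k)\qquad \sup\{\gamma: f-\gamma\in Q_k\},$$

$$(M_k)\qquad \inf\{\Lambda(f):\Lambda(1)=1,\ \Lambda\ge0\text{ on }Q_k\},$$

where $\Lambda$ ranges over linear functionals on polynomials of degree at most $2k$.

The problem $(D_k)$ is an SDP with $O(mq)$ blocks of order at most $(s+1)\binom{n+k}{n}$. Under the Slater condition, $(M_k)$ is its usual SDP dual. In general it becomes so after restricting $w$ to the span of $K$ and $A$ to the common range of its values on $K$, which does not change $Q_k$.

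The ingredients of $(D_k)$ are not new. SOS-matrix and cone-valued multipliers appear in [3,10,17], and the term $\sigma_1(c-f)$ appears in [9]. The next lemma reduces to finitely many scenarios by compactness; see [5] for related certificates with universal quantifiers.

**Lemma 2.2.** *Under Assumption 2.1, $X_c$ is compact. If a symmetric matrix polynomial $H$ is positive definite on $X_c$, then $y^THy\in Q$ for every polynomial vector $y$.*

**Proof.** Write the coercive polynomial as $p=\mu_0f+\langle w,G\rangle$ with a constant $w\in K$. Then $\mu_0c-p\in Q$, and $\{x:\mu_0c-p(x)\ge0\}$ is compact. Schmüdgen's theorem [18] for this single inequality gives $r>0$ and $\sigma,\sigma'\in\Sigma^2[x]$ with

$$r^2-\|x\|^2=\sigma+\sigma'(\mu_0c-p)\in Q.$$

Thus $X_c$ is compact.

The set of $x$ with $\|x\|\le r$, $f(x)\le c$ and $H(x)\not\succ0$ is compact and does not meet $X$. It is therefore covered by finitely many open sets $\{x:\langle w_j,G(x)\rangle>0\}$ with $w_j\in K$. Apply Lemma 2.1 to the polynomials $r^2-\|x\|^2$, $c-f$ and $-\langle w_j,G\rangle$, all of which lie in $Q$. Multiplying the resulting identity by $y^T$ and $y$ proves the claim. ∎

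**Theorem 2.1** (Convergence). *Under Assumption 2.1, $(RP)$ has a solution. With $f^*=\min(RP)$, we have $\operatorname{val}(D_k)\le\operatorname{val}(M_k)\le f^*$ and $\operatorname{val}(D_k)\uparrow f^*$.*

**Proof.** A solution exists because $X_c$ is nonempty and compact. Evaluation at a solution is feasible for $(M_k)$, and weak duality gives the other inequality. For $\gamma<f^*$, Lemma 2.2 with $H=f-\gamma$ and $y=1$ shows that $f-\gamma\in Q_k$ for all large $k$. ∎

**Remark 2.1.** From now on we use only that $A_i$ is linear, that it has $w_0$ as a diagonal block, and that $\mathcal U_i=\{u:A_i(1,u)\succeq0\}$ is nonempty. All results therefore hold for nonempty spectrahedral uncertainty sets. Projections of spectrahedra are included by taking $g_i^j=0$ for the auxiliary coordinates.

Singleton sets give ordinary polynomial constraints, and $\{Y\succeq0:\operatorname{Tr}Y=1\}$ gives a polynomial matrix inequality. If $r^2-\|x\|^2$ has a representation with $\sigma_1=0$, then the term $\sigma_1(c-f)$ can be omitted throughout, with $X$ in place of $X_c$.

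## 3. Exact relaxations & generic linear perturbations

We call the hierarchy **exact** if $f-f^*\in Q$, that is, if some $(D_k)$ attains the value $f^*$. We call it **strongly exact** at a solution $x^*$ if

$$f-f^*-\eta\|x-x^*\|^2\in Q\quad\text{for some }\eta>0. \tag{2}$$

Strong exactness implies exactness. Moreover, for all large $k$, every feasible $\Lambda$ of $(M_k)$ then satisfies

$$\Lambda(f)-f^*\ge\eta\,\Lambda(\|x-x^*\|^2)\ge\eta\,\|\Lambda(x)-x^*\|^2,$$

where $\Lambda(x)=(\Lambda(x_1),\dots,\Lambda(x_n))$. Hence $(M_k)$ has value $f^*$, and **each of its optimal solutions gives $\Lambda(x)=x^*$**.

A point $x\in X$ is a **KKT point** if there is a multiplier $w\in K$ with

$$\langle w,G(x)\rangle=0,\qquad \nabla f(x)+\nabla G(x)^Tw=0. \tag{3}$$

For bounded uncertainty sets, $w_i=\lambda_i(1,u_i)$ with $\lambda_i\ge0$ and $u_i\in\mathcal U_i$. So (3) is the ordinary KKT system for one scenario per constraint.

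A solution is a KKT point whenever it satisfies Robinson's constraint qualification

$$(CQ)\qquad w\in K,\quad \langle w,G(x)\rangle=0,\quad \nabla G(x)^Tw=0\quad\Longrightarrow\quad w=0;$$

see [16, Theorems 6.12 and 6.14]. For bounded uncertainty sets, $(CQ)$ holds if one direction is a strict descent direction for all active scenario constraints.

We begin by turning smooth multipliers into elements of $\mathcal W$.

**Lemma 3.1.** *Let $W$ be a smooth map from a neighbourhood of $x^*$ into $K$. Suppose that $A(W)=R^TR$ for a smooth matrix-valued map $R$. Then there is $w\in\mathcal W$ of degree at most $6$ with $w(x)-W(x)=O(\|x-x^*\|^4)$.*

**Proof.** Put $y=x-x^*$. Take $\bar w$ in the relative interior of $K$, and let $P$ be the orthogonal projector onto the range of $A(\bar w)$. For each $z\in K$ we have $\bar w-\varepsilon z\in K$ for small $\varepsilon>0$, so $0\preceq\varepsilon A(z)\preceq A(\bar w)$. Hence $A(W)=PA(W)P$ and $R=RP$.

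Let $W_3$ and $R_3$ be the cubic Taylor polynomials of $W$ and $R$ at $x^*$, and set

$$E=A(W_3)-R_3^TR_3.$$

Then $E$ is symmetric and $E=PEP$. Since $A$ is linear, $E$ contains only monomials in $y$ of degrees $4$, $5$ and $6$.

Let $v(y)$ be the vector of all monomials of degrees $2$ and $3$. Each monomial of $E$ is a product of two entries of $v$. Thus $E=(v\otimes I)^T\hat E(v\otimes I)$ for a constant symmetric matrix $\hat E$ with $\hat E=(I\otimes P)\hat E(I\otimes P)$.

For large $\lambda$ we have $\hat E+\lambda I\otimes A(\bar w)\succeq0$. Put $w=W_3+\lambda\|v(y)\|^2\bar w$. Then

$$A(w)=R_3^TR_3+(v\otimes I)^T\big(\hat E+\lambda I\otimes A(\bar w)\big)(v\otimes I)$$

is an SOS matrix, and $w-W=O(\|y\|^4)$. ∎

The next result characterizes strong exactness for an individual problem, with no genericity. It belongs to the line of work on Hessian conditions [13,15]. Two devices in its proof are used by Huang [6] for scalar constraints: damping the multiplier away from the solution, and writing the remainder as a quadratic form with a positive definite matrix.

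**Theorem 3.1** (Criterion for strong exactness). *Let Assumption 2.1 hold, and let $x^*$ solve $(RP)$. The hierarchy is strongly exact at $x^*$ if and only if $x^*$ is the only solution and there is $w\in\mathcal W$ of degree at most $6$ such that $\ell=f-f^*+\langle w,G\rangle$ satisfies*

$$\ell(x^*)=0,\qquad\nabla\ell(x^*)=0,\qquad\nabla^2\ell(x^*)\succ0. \tag{4}$$

**Proof.** Put $y=x-x^*$.

*Necessity.* Condition (2) implies that the solution is unique. It also gives $w\in\mathcal W$ with

$$\ell=\eta\|y\|^2+\sigma_0+\sigma_1(c-f).$$

Since $f^*<c$, we have $\ell\ge\eta\|y\|^2$ near $x^*$. Also $\ell(x^*)=\langle w(x^*),G(x^*)\rangle\le0$. Hence (4) holds. Lemma 3.1 lowers the degree of $w$ to at most $6$ without affecting (4).

*Sufficiency.* Choose $\delta>0$ such that $\ell>0$ for $0<\|y\|\le\delta$, and choose $\rho>\max_{X_c}\|y\|$. For an integer $\nu\ge1$, put

$$\varphi=(1-\|y\|^2/\rho^2)^{2\nu},\qquad \ell_\nu=f-f^*+\langle\varphi w,G\rangle=\varphi\ell+(1-\varphi)(f-f^*).$$

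On $X_c$ we have $0<\varphi\le1$ and $f\ge f^*$. So $\ell_\nu>0$ on $X_c\cap\{0<\|y\|\le\delta\}$.

On the compact set $X_c\cap\{\|y\|\ge\delta\}$, uniqueness of the solution bounds $f-f^*$ below by a positive constant, and $\varphi\to0$ uniformly as $\nu\to\infty$. We may therefore fix $\nu$ such that $\ell_\nu>0$ on $X_c\setminus\{x^*\}$.

Next,

$$\ell_\nu-\ell=(1-\varphi)(f-f^*-\ell)=O(\|y\|^3).$$

By (4), $\ell_\nu=y^TH_0y$ for a symmetric matrix polynomial $H_0$ with $H_0(x^*)\succ0$. For $\lambda\ge0$, define

$$H_\lambda=H_0+\lambda(\|y\|^2I-yy^T).$$

Then $y^TH_\lambda y=\ell_\nu$.

At a point $x\in X_c\setminus\{x^*\}$, the matrix $\|y\|^2I-yy^T$ is positive semidefinite with kernel $\mathbb Ry$, and $y^TH_0(x)y>0$. By Finsler's lemma, $H_\lambda(x)\succ0$ for large $\lambda$. This also holds at $x^*$. The open sets $\{x:H_\lambda(x)\succ0\}$ increase with $\lambda$ and cover the compact set $X_c$, so one of them contains $X_c$.

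For this $\lambda$, choose $\eta>0$ with $H_\lambda-\eta I\succ0$ on $X_c$. Lemma 2.2 gives $\ell_\nu-\eta\|y\|^2\in Q$. Since $\varphi w\in\mathcal W$, we conclude that

$$f-f^*-\eta\|y\|^2=(\ell_\nu-\eta\|y\|^2)-\langle\varphi w,G\rangle\in Q.\qquad∎$$

Once $x^*$ is known, the existence of $w$ in Theorem 3.1 is a single semidefinite feasibility problem. For fixed $d$, its size is polynomial in $n$, $m$, $q$ and $s$.

We now construct such a $w$ from the KKT multipliers of neighbouring problems. Let

$$V(a)=\inf_{x\in X}f_a(x).$$

This function is concave, being an infimum of affine functions of $a$. If $x$ solves $(RP_a)$, then

$$V(a')\le V(a)+(a'-a)^Tx\qquad\text{for all }a'. \tag{5}$$

In particular, **if $V$ is differentiable at $a$, then $(RP_a)$ has no solution other than $\nabla V(a)$.**

The next lemma is the key step. Its change of variables is a local form of Minty's parametrization of a monotone graph [14].

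**Lemma 3.2.** *Let $(RP_a)$ satisfy Assumption 2.1. Suppose that, for all $a'$ near $a$, the problem $(RP_{a'})$ has a solution $\xi(a')$ with a KKT multiplier $\omega(a')$. Suppose also that $\xi$, $\omega$ and $A(\omega)^{1/2}$ are smooth. Then the hierarchy for $(RP_a)$ is strongly exact at $x^*=\xi(a)$.*

**Proof.** The function $V(a')=f_{a'}(\xi(a'))$ is smooth near $a$. By (5), $\xi=\nabla V$ there, and $x^*$ is the only solution of $(RP_a)$. Concavity gives $\nabla\xi(a)=\nabla^2V(a)\preceq0$.

Consider the smooth function

$$\Psi(x,a')=f_{a'}(x)+\langle\omega(a'),G(x)\rangle-V(a').$$

By the KKT conditions, $\Psi$ and $\nabla_x\Psi$ vanish at $x=\xi(a')$. Taylor's theorem gives $\kappa>0$ such that

$$\Psi(x,a')\ge-\kappa\|x-\xi(a')\|^2\qquad\text{for }(x,a')\text{ near }(x^*,a).$$

Exchanging $a$ and $a'$ in (5) gives $V(a')-V(a)\ge(a'-a)^T\xi(a')$. Therefore

$$\begin{aligned}f_a(x)-V(a)+\langle\omega(a'),G(x)\rangle&=\Psi(x,a')+V(a')-V(a)-(a'-a)^Tx\\&\ge-\kappa\|x-\xi(a')\|^2-(a'-a)^T(x-\xi(a')).\end{aligned}\tag{6}$$

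Put $t=\kappa+1$ and

$$T(a')=\xi(a')-(a'-a)/t.$$

Then $T(a)=x^*$, and $\nabla T(a)=\nabla^2V(a)-I/t$ is negative definite. So $T$ has a smooth local inverse $\alpha$, with $\alpha(x^*)=a$ and

$$x-\xi(\alpha(x))=-(\alpha(x)-a)/t.$$

Set $W=\omega\circ\alpha$ and $\ell=f_a-V(a)+\langle W,G\rangle$. Taking $a'=\alpha(x)$ in (6), we obtain near $x^*$

$$\ell(x)\ge\frac{t-\kappa}{t^2}\|\alpha(x)-a\|^2\ge\frac{\|x-x^*\|^2}{t^2C^2},$$

where $C$ is a local Lipschitz constant of $T$. Since $\ell(x^*)=0$, the function $\ell$ satisfies (4).

The map $W$ takes values in $K$, and $A(W)^{1/2}$ is smooth. By Lemma 3.1, we can replace $W$ by some $w\in\mathcal W$ of degree at most $6$ while keeping (4). Theorem 3.1 completes the proof. ∎

Semialgebraic geometry supplies the smooth maps required in Lemma 3.2. We use the following standard consequences of cell decomposition and dimension theory [1,21]. They also underlie the genericity results in [2,4,11].

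**Lemma 3.3.** *(i) A set-valued map with a semialgebraic graph has a semialgebraic selection on its domain.*

*(ii) Let $\psi$ be a semialgebraic map on $\Omega\subseteq\mathbb R^N$. There is a nonzero polynomial $\Theta$ such that every $z\in\Omega$ with $\Theta(z)\ne0$ is an interior point of $\Omega$ near which $\psi$ is smooth.*

We are ready for the main result.

**Theorem 3.2** (Generic exactness is equivalent to the KKT condition). *Fix $f$, the $g_i^j$ and nonempty sets $\mathcal U_i$. There is a nonzero polynomial $\Theta$ on $\mathbb R^n$ with the following property. If $\Theta(a)\ne0$ and $(RP_a)$ satisfies Assumption 2.1, then $(RP_a)$ has a unique solution $x^*$, and the following statements are equivalent:*

*(a) $x^*$ is a KKT point of $(RP_a)$;*

*(b) the hierarchy for $(RP_a)$ is exact;*

*(c) the hierarchy for $(RP_a)$ is strongly exact at $x^*$.*

*In particular, all three statements hold if $(CQ)$ holds at $x^*$.*

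**Proof.** By the Tarski–Seidenberg theorem, the solution map of $(RP_a)$ has a semialgebraic graph. Let $\xi$ be a semialgebraic selection of it, defined on the set $\Omega$ of all $a$ for which a solution exists. Let $\Omega_1\subseteq\Omega$ be the semialgebraic set of $a$ for which $\xi(a)$ is a KKT point. Let $\omega$ be a semialgebraic selection of multipliers on $\Omega_1$. The map $A(\omega)^{1/2}$ is also semialgebraic.

Apply Lemma 3.3(ii) to $\xi$ on $\Omega$, and to $(\omega,A(\omega)^{1/2})$ on $\Omega_1$. Let $\Theta$ be the product of the two polynomials obtained.

Suppose that $\Theta(a)\ne0$ and that Assumption 2.1 holds for $(RP_a)$. Then $a\in\Omega$ by Theorem 2.1. So $\xi$, and with it $V$, is smooth near $a$. By (5), $x^*=\xi(a)$ is the only solution.

(a)⇒(c). We have $a\in\Omega_1$. By the choice of $\Theta$, the hypotheses of Lemma 3.2 hold.

(c)⇒(b). Add $\eta\|x-x^*\|^2$ to (2).

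(b)⇒(a). Write

$$f_a-V(a)=\sigma_0+\sigma_1(c-f_a)-\langle w,G\rangle.$$

At $x^*$ the three terms on the right are nonnegative and sum to zero. Since $c>V(a)$, the functions $\sigma_0$, $\sigma_1$ and $x\mapsto-\langle w(x),G(x^*)\rangle$ all vanish at $x^*$. They are nonnegative on $\mathbb R^n$, so their gradients vanish there too. Differentiating the identity gives

$$\nabla f_a(x^*)+\nabla G(x^*)^Tw(x^*)=0.$$

Thus $w(x^*)$ is a KKT multiplier. ∎

**Remark 3.1.** Suppose that some $\hat x$ satisfies $f_a(\hat x)<c$ and $\langle z,G(\hat x)\rangle<0$ for all $z\in K\setminus\{0\}$. Then (b) is equivalent to $\operatorname{val}(D_k)=V(a)$ for some $k$.

Indeed, these strict inequalities persist near $\hat x$. Hence $\sigma_0+\sigma_1(c-f_a)-\langle w,G\rangle=0$ forces $\sigma_0$, $\sigma_1$ and $w$ to vanish. So $Q_k$ is the image of a closed convex cone under a linear map whose kernel meets that cone only at zero. It follows that $Q_k$ is closed, and a finite supremum in $(D_k)$ is attained.

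Condition (a) becomes automatic if the constraints are shifted too. Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_m$, where $\mathcal Z_i=\mathbb R\times\{0\}^s$ if $\mathcal U_i$ is bounded, and $\mathcal Z_i=\mathbb R^{s+1}$ otherwise. For $\zeta\in\mathcal Z$, let $(RP_{a,\zeta})$ be the problem with data $f_a$ and $G+\zeta$. When all uncertainty sets are bounded, $\zeta$ changes only the $m$ right-hand sides.

**Theorem 3.3** (Generic exactness without constraint qualifications). *Fix $f$, the $g_i^j$ and nonempty sets $\mathcal U_i$. There is a nonzero polynomial $\Theta$ on $\mathbb R^n\times\mathcal Z$ with the following property. If $\Theta(a,\zeta)\ne0$ and $(RP_{a,\zeta})$ satisfies Assumption 2.1, then this problem has a unique solution, and its hierarchy is strongly exact at that solution.*

**Proof.** Define $\Omega$, $\xi$, $\Omega_1$, $\omega$ and $\Theta$ as in the proof of Theorem 3.2, now with the parameter $(a,\zeta)$. Take $(a,\zeta)$ as in the statement, and put $x^*=\xi(a,\zeta)$. The optimal value $V$ is smooth, and hence Lipschitz, near $(a,\zeta)$.

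It suffices to show that $x^*$ is a KKT point. Then $(a,\zeta)\in\Omega_1$, and Lemma 3.2 applies with $\zeta$ held fixed.

Put $z(x)=G(x)+\zeta$ and

$$\Delta(x)=\max\{\langle w,z(x)\rangle:w\in K,\ \|w\|\le1\}.$$

The function $\Delta$ is continuous and nonnegative, and $\Delta(x^*)=0$. By Moreau's decomposition, $\Delta(x)$ is the norm of the projection of $z(x)$ onto $K$.

Define $\zeta'(x)\in\mathcal Z$ block by block. If $\mathcal U_i$ is bounded, take

$$\zeta'_i=-\Big(\max\Big\{0,\ \max_{u\in\mathcal U_i}\langle(1,u),z_i(x)\rangle\Big\},\,0,\dots,0\Big).$$

Otherwise, let $-\zeta'_i$ be the projection of $z_i(x)$ onto $K_i$. Then $x$ is feasible for the shift $\zeta+\zeta'(x)$, and $\|\zeta'(x)\|\le C\Delta(x)$ for a constant $C$.

Consequently there is $\kappa>0$ such that, for $x$ near $x^*$,

$$f_a(x)\ge V(a,\zeta+\zeta'(x))\ge f_a(x^*)-\kappa\Delta(x).$$

Thus $x^*$ is a local minimizer of

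$$f_a(x)+\kappa\Delta(x)=\max\{f_a(x)+\langle w,z(x)\rangle:w\in K,\ \|w\|\le\kappa\}.$$

At $x^*$, the maximizers form the compact convex set

$$S=\{w\in K:\|w\|\le\kappa,\ \langle w,z(x^*)\rangle=0\}.$$

Danskin's formula for the directional derivative of a maximum gives

$$\max_{w\in S}\big(\nabla f_a(x^*)+\nabla G(x^*)^Tw\big)^Th\ge0\qquad\text{for all }h\in\mathbb R^n.$$

By separation, $\nabla f_a(x^*)+\nabla G(x^*)^Tw=0$ for some $w\in S$. So $x^*$ is a KKT point. ∎

Theorem 3.2 leaves the constraints unchanged, so the point it recovers is robust feasible for the original problem. Under $(CQ)$, this produces a minimizing sequence even when $(RP)$ is not regular or has no solution.

**Corollary 3.1.** *Suppose that $X\ne\emptyset$ and that $(CQ)$ holds at every point of $X$. Let $\theta=\sum_jx_j^D$, where $D>d$ is even. For each $\varepsilon>0$ and almost every $a$ with $\|a\|\le\varepsilon$, the hierarchy for minimizing $f_a+\varepsilon\theta$ over $X$ is strongly exact at the unique solution $x_\varepsilon\in X$. For any such choices of $a$, we have $f(x_\varepsilon)\to\inf(RP)$ as $\varepsilon\downarrow0$.*

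**Proof.** The objective is coercive, so the problem is regular and Theorem 3.2 applies. Let $C=\sup_x(\|x\|-\theta(x))$, which is finite. For each $z\in X$,

$$f(x_\varepsilon)-C\varepsilon\le f_a(x_\varepsilon)+\varepsilon\theta(x_\varepsilon)\le f(z)+\varepsilon(\|z\|+\theta(z)).$$

Hence $\limsup f(x_\varepsilon)\le\inf(RP)$. The reverse inequality for the lower limit holds because $x_\varepsilon\in X$. ∎

The first example shows a situation covered by Theorem 3.2 in which nondegeneracy fails on an open set of objectives.

**Example 3.1** (Persistent degeneracy). Minimize $f=x_1^4-x_1^2+x_2^2+2x_2$ subject to

$$u^1x_1+u^2x_1^2-x_2\le0\qquad\text{for all }\|u\|\le1.$$

Every $f_a$ is coercive. The condition $(CQ)$ holds everywhere, because the derivative of the constraint in $x_2$ is $-1$. So the hierarchy is strongly exact for all $a$ outside a hypersurface.

On $X$ we have $x_2\ge|x_1|$, and hence $f_a\ge(2+a_2-|a_1|)x_2$. On the open set $|a_1|<2+a_2$, the solution is therefore the origin, where every scenario is active. The multipliers are $\lambda(1,u)$ with $\lambda=2+a_2$, $u^1=-a_1/\lambda$, and any $u^2$ such that $\|u\|\le1$. They are not unique, so nondegeneracy fails throughout this open set.

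The second example shows that neither the KKT condition nor the exceptional set can be removed. Both parts have no uncertainty.

**Example 3.2** (Sharpness). (i) Minimize $x^2+ax$ subject to $-x^3\le0$, a degenerate constraint of the kind used by Stengle [19]. For every $a>0$ the solution $0$ is not a KKT point. The implication (b)⇒(a) did not use genericity, so Remark 3.1 gives $\operatorname{val}(D_k)<0$ for all $k$. Perturbing the objective alone therefore cannot replace the KKT condition.

(ii) As in [15], minimize the Motzkin form

$$f=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$$

over the unit ball, with $a=0$. The origin is a solution and a KKT point. Suppose that

$$f=\sigma_0+\sigma_1(c-f)+\sigma_2(1-\|x\|^2)$$

with $c>0$ and sums of squares $\sigma_j$. The lowest-degree homogeneous part of the right side is a sum of squares, but $f$ is not. So (a) does not imply (b) for every $a$.

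## 4. Conclusion and further research

For feasible regular robust polynomial problems, the hierarchy $(D_k)$ converges without a Slater condition on the uncertainty sets. After a generic linear perturbation of the objective that keeps the problem regular, it is exact precisely when the solution is a KKT point, and the dual relaxation then returns that solution. Generic shifts of the constraints remove the need for a constraint qualification.

Two questions remain. The first is to bound the exact order in terms of the distance from $a$ to the exceptional set, in the spirit of [6]. The second is whether regularity in Theorem 3.2 can be weakened to compactness of $X_c$ by a modest enlargement of $Q$.
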